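# The Optimal Dimension of Diachronic Embedding for Temporal Knowledge Graph Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal knowledge graphs (KGs) record which relations hold between entities at which times. An embedding model is *fully expressive* if it can represent every assignment of truth values to such statements. Goel, Kazemi, Brubaker and Poupart proved that their model DE-SimplE has this property. For $n$ entities, $m$ relations and $T$ timestamps, their proof uses dimension $nmTL$ with $L$ unspecified. In this paper, we determine the required dimension up to absolute constants, for all $n$, $m$ and $T$. It is

$$\Theta\Big(T+\frac{n^2mT}{m+n\log 2T}\Big).$$

The upper bound holds for every set of real timestamps, and the lower bound holds for equally spaced ones. Consequently, DE-SimplE can be fully expressive with asymptotically fewer parameters than there are tuples to classify. This is impossible for tensor factorization models and for DE-SimplE with fixed frequencies.

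## 1 Introduction

A temporal knowledge graph (KG) is a collection of dated facts such as $(\mathsf{Ada},\mathsf{Visited},\mathsf{Lisbon},2014)$, each made of a head entity, a relation, a tail entity and a timestamp. Temporal KG completion (TKGC) asks which further tuples are true. Embedding models answer by scoring each tuple from learned vectors, and the length of these vectors limits what they can represent.

Goel et al. [1] proposed *diachronic embeddings*, in which entity features are sine waves with learnable amplitudes, frequencies and phases. Their main theorem says that combining these features with SimplE [2] gives a fully expressive model, DE-SimplE. Later work proved full expressiveness for other temporal models [3, 4]. These results give sufficient dimensions and leave open how many dimensions are necessary.

In this paper, we answer that question for DE-SimplE. The starting point is that, over $T$ timestamps, a frequency has about $T$ distinguishable values, so it might carry $\log T$ bits. The difficulty is that the relation vectors and tail vectors must serve all heads at once, although different heads may have very different spectra. We overcome this difficulty and prove a matching lower bound. As far as we know, this is the first tight dimension bound for a TKGC model.

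## 2 Background and Notation

**Notation:** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1_J$ for the indicator vector of a set or element $J$. The $i$-th entry of $z$ is $z[i]$ or $z_i$, and $\langle x,y,z\rangle=\sum_i x[i]y[i]z[i]$. Logarithms have base 2. Implicit constants are absolute unless stated otherwise. A *wave* is a function $t\mapsto\alpha\cos(\omega t+\vartheta)$ with $\alpha,\omega,\vartheta\in\mathbb R$. Constants are waves.

**Temporal Knowledge Graphs:** The sets of entities, relations and timestamps are $\mathcal V$, $\mathcal R$ and $\mathcal T\subset\mathbb R$, of sizes $n,m,T\ge1$. There are $N=n^2mT$ tuples $(v,r,u,t)$. A *world* is a set of tuples, regarded as the true ones.

**Definition 1.** A model is *fully expressive* if, for each world, some choice of parameters makes the scores of all true tuples positive and the scores of all other tuples negative.

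## 3 Existing Approaches

**DE-SimplE [1]:** In dimension $d$, an entity $v$ has a head vector $\overrightarrow z_v^{\,t}$ and a tail vector $\overleftarrow z_v^{\,t}$ in $\mathbb R^d$. Each coordinate is a wave in $t$ with its own parameters. A relation $r$ has constant vectors $\overrightarrow z_r,\overleftarrow z_r\in\mathbb R^d$. The score is

$$\phi(v,r,u,t)=\tfrac12\big(\langle\overrightarrow z_v^{\,t},\overrightarrow z_r,\overleftarrow z_u^{\,t}\rangle+\langle\overrightarrow z_u^{\,t},\overleftarrow z_r,\overleftarrow z_v^{\,t}\rangle\big).$$

Full expressiveness is proved in [1] with $d=nmTL$, where $L$ is the length of a suitable Fourier sum. A hyper-parameter $\gamma$ sets the fraction of coordinates that may vary in time. Like the proof in [1], we take $\gamma=1$. Our lower bounds then hold for every $\gamma$, and our upper bounds grow by a factor $O(1/\gamma)$ for $0<\gamma<1$.

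**BoxTE [3]:** This model scores a tuple by the distances of translated points from boxes, and has separate parameters for each timestamp. It is fully expressive in dimension $\min(nmT,n^2m)$. This is the closest later result that we know.

**TComplEx [5] and TuckERT [4]:** These models factorize the fourth-order tensor of scores. Their scores are polynomials of bounded degree in the parameters. The expressiveness proof for TuckERT stores the entire world in its core tensor.

## 4 The Dimension of Diachronic Embedding

**Definition 2.** $d^*(n,m,\mathcal T)$ is the least dimension in which DE-SimplE is fully expressive.

### 4.1 Expressivity

The following theorem is our main result. All proofs are in Appendix A.

**Theorem 1 (Optimal dimension).** *Let*

$$\Lambda=T+\frac{n^2mT}{m+n\log 2T}.$$

*There is an absolute constant $C$ such that, for all $n,m,T\ge1$:*

1. *$d^*(n,m,\mathcal T)\le C\Lambda$ for every set $\mathcal T$ of $T$ real timestamps;*
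2. *$d^*(n,m,\mathcal T)\ge10^{-4}\Lambda$ if the timestamps are equally spaced.*

When $T\le n$, as in all three benchmarks of [1], $\Lambda$ is below $nmT$ by a factor of order $\log 2T+m/n$. In this range the theorem improves the order of the bound in [1], even with $L=1$, and of the bound in [3]. For very large $T$, part 2 shows that DE-SimplE has no analogue of the $T$-independent bound for BoxTE. The constant $C$ in our proof is very large, so the theorem describes orders of growth and does not prescribe a dimension for these benchmarks.

**Idea of the Construction:** We divide the tail–relation pairs into blocks of size about $\log T$ and give each block $O(T)$ coordinates. Within a block, the coefficients that a head needs are split into a bounded number of random shares. Each share has entropy $O(\log T)$, with a small constant, and a distribution that does not depend on the head. A single stock of tail and relation features therefore meets the demand of every head. The head uses its frequencies to send each item of the stock where it is needed.

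### 4.2 Model Variants

**Fixed Frequencies:** The logarithmic saving depends on learning the frequencies.

**Proposition 1.** *A fully expressive model whose scores are polynomials of degree at most $\Delta$ in its real parameters has at least $c_\Delta N$ parameters, where $c_\Delta>0$ depends only on $\Delta$. Thus TComplEx, TuckERT, and DE-SimplE with frequencies fixed in advance need $\Omega(N)$ parameters. If $m\le n$ and $\log 2T\le nm$, DE-SimplE is fully expressive with $O(N/\log 2T)$ parameters.*

**Other Timestamps:** By Theorem 1, equal spacing is the hardest case up to constants. We can also identify the easiest case.

**Proposition 2.** *For every $\mathcal T$, $d^*(n,m,\mathcal T)=\Omega(N/(m+nT))$. This order is attained when the timestamps are linearly independent over $\mathbb Q$.*

**Calendar Dates:** Like the theorem in [1], Theorem 1 treats a timestamp as one real number. The experiments in [1] instead form each temporal feature by adding separate waves for the year, month and day. Neither theorem extends to that variant.

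**Proposition 3.** *Suppose $\mathcal T$ contains the eight dates formed from two years, two months and two days. Then the year–month–day variant is not fully expressive in any dimension.*

## 5 Related Work

**Static KG Embedding:** SimplE is fully expressive in dimension $nm$ [2]. Badreddine et al. [6] give necessary dimensions for static models with a linear output layer, using rank and sign rank.

**Counting Sign Patterns:** Our lower bounds use Warren's theorem [7], following the counting method of Alon, Frankl and Rödl [8] and of Goldberg and Jerrum [9]. Refinements for variables of different degrees are known [10]. We obtain the one we need by a Chebyshev substitution.

**Sine Networks and Memorization:** That one sine shatters rationally independent points is classical. Yarotsky [11] discusses this fact and its failure on arithmetic progressions, and Huang and Li [12] study the capacity of sine networks on integer inputs. Fitting data by repeatedly adding units correlated with a residual is also standard; see, e.g., Bubeck et al. [13].

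**Tools for the Construction:** Saving a logarithm by tabulating short blocks goes back to Lupanov [14]. The three-variable coupling in Lemma 4 is due to Puccetti, Rigo, Wang and Wang [15, Example 2.6]. Evaluating a low-degree map on random shares is the idea behind instance hiding [16]. Lemma 3 uses Pinsker's random concentrators [17]. Our potential is a scalar variant of the barrier of Batson, Spielman and Srivastava [18], and related potentials appear in discrepancy theory [19].

## 6 Conclusion

We determined, up to absolute constants and for all numbers of entities, relations and timestamps, the worst-case dimension in which DE-SimplE is fully expressive. Learnable frequencies can save a factor of order $\log T$, and on equally spaced timestamps they save no more. Open questions include the best constants, the corresponding bounds for sparse worlds, and whether gradient-based training can realize the saving.

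## A Proof of Theorems and Propositions

**Theorem 1, part 1.** *$d^*(n,m,\mathcal T)=O(\Lambda)$ for every $\mathcal T$.*

Section A.1 reduces this statement to Lemma 2, which is proved in Sections A.2–A.4.

### A.1 Reduction to One Block

Waves are closed under translations of time, so we may assume that all timestamps are positive. Let $\mathcal S$ consist of the sums $t+t'$ and the positive differences $t-t'$ of timestamps. Then $|\mathcal S|\le T^2$ and $\delta_0=\min\mathcal S>0$.

Let $\mathcal F$ be the Fejér distribution, with density $(1-\cos\delta_0\omega)/(\pi\delta_0\omega^2)$. Its characteristic function is $\max(0,1-|x|/\delta_0)$. So for $\omega\sim\mathcal F$,

$$\mathbb E\,e^{\mathrm i\omega x}=0\qquad(|x|\ge\delta_0).\tag{1}$$

If $\vartheta$ is independent of $\omega$ and uniform on $[0,2\pi)$, then for every fixed $\sigma\in\mathbb R$ and $t,t'\in\mathcal T$,

$$\mathbb E\big[\cos((\omega+\sigma)t+\vartheta)\cos((\omega+\sigma)t'+\vartheta)\big]=\begin{cases}1/2&t=t',\\0&t\ne t'.\end{cases}\tag{2}$$

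All our constructions set $\overleftarrow z_r=0$.

**Lemma 1.** $d^*\le\min(nm,n^2)\,T$.

*Proof.* By (2), no nonzero vector in $\mathbb R^{\mathcal T}$ is orthogonal to all waves. Hence some $T$ waves form a basis. Expand the sign sequence of each triple $(v,r,u)$ in this basis.

For $nmT$, use one coordinate for each relation, tail and basis wave. The relation and tail features are indicators, and the head feature is the required multiple of the wave. For $n^2T$, use one coordinate for each head, tail and basis wave. The head feature is an indicator times the wave, the tail feature is an indicator, and the relation stores the coefficient. ∎

Fix a set $U$ of $a$ tails and a set $Q$ of $b$ relations. A *template* is a triple $(c,g,\sigma)\in\mathbb R^Q\times\mathbb R^U\times\mathbb R^U$. An *instance* of it is a function

$$(u,r,t)\mapsto\alpha\,c[r]\,g[u]\cos\big((\omega+\sigma[u])t+\vartheta\big),\qquad\alpha,\omega,\vartheta\in\mathbb R.$$

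Two coordinates of DE-SimplE let every head choose its own instance of a given template. The relation entries are both $c[r]$. The tail features are $g[u]\cos(\sigma[u]t)$ and $-g[u]\sin(\sigma[u]t)$. The head features are $\alpha\cos(\omega t+\vartheta)$ and $\alpha\sin(\omega t+\vartheta)$. Relations outside $Q$ and tails outside $U$ get zero.

**Lemma 2.** *There are absolute constants $c_0,T_0>0$ with the following property. If $T\ge T_0$ and $ab\le c_0\log T$, there is a list of $O(T)$ templates such that, for every $y:U\times Q\times\mathcal T\to\{\pm1\}$, some sum $f$ of one instance per list entry satisfies $yf>0$ everywhere.*

*Proof of Theorem 1, part 1.* Enlarge $T_0$ so that $c_0\log T_0\ge1$. For $T\ge T_0$, put

$$k=\lfloor c_0\log T\rfloor,\qquad a=\min(n,k),\qquad b=\min(m,\lfloor k/a\rfloor).$$

Then $\min(nm,k/2)\le ab\le k$. Partition the tails into groups of size at most $a$, and the relations into groups of size at most $b$. The number of blocks $U\times Q$ is

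$$\lceil n/a\rceil\lceil m/b\rceil\le4nm/(ab)\le4+8nm/k.$$

Give each block its own coordinates and apply Lemma 2. The list does not depend on $y$, so it serves all heads. Hence $d^*=O(T+nmT/\log2T)$. For $T<T_0$, this bound follows from Lemma 1. Finally, $d^*\le n^2T$ and

$$\min\Big(n^2T,\frac{nmT}{\log2T}\Big)\le\frac{2N}{m+n\log2T}.\qquad∎$$

### A.2 Shares with a Fixed Distribution

Let $\mathcal B_k=\{q\in\mathbb Z^k:\|q\|_1\le4k\}$.

**Lemma 3.** *For each $k\ge1$ there are $K=O(k)$ and a bilinear map $F:\mathbb R^K\times\mathbb R^K\to\mathbb R^k$ such that $\mathcal B_k\subseteq F(\{0,1\}^K\times\{0,1\}^K)$.*

*Proof.* Expand the positive and negative parts of $q\in\mathcal B_k$ in binary:

$$q=\sum_{0\le j\le\log4k}2^j(\mathbf 1_{J_j^+}-\mathbf 1_{J_j^-}),\qquad|J_j^\pm|\le4k2^{-j}.$$

We use separate variables for each $j$ and each sign. It is then enough to find one bilinear map on $O(k2^{-j/3})$ bits that produces every $\mathbf 1_J$ with $|J|\le h:=4k2^{-j}$.

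Put $s=\lceil2^{j/3}\rceil$ and cut $[k]$ into $P=\lceil k/s\rceil$ segments of length at most $s$. Take $B=\lceil4\sqrt{Ph}\rceil$ buckets, and link each segment to three independent uniform buckets. The probability that, for some $1\le i\le\min(h,P)$, some $i$ segments have all their links within $i$ buckets is at most

$$\sum_i\binom Pi\binom Bi\Big(\frac iB\Big)^{3i}\le\sum_i\Big(\frac{e^2Pi}{B^2}\Big)^i\le\sum_{i\ge1}\Big(\frac{e^2}{16}\Big)^i<1.$$

Fix links for which this does not happen. By Hall's theorem, any set of at most $h$ segments can be matched to distinct linked buckets.

Introduce one bit per link and a vector of $s$ bits per bucket. On each segment, output the sum over its three links of the link bit times the bucket vector, truncated to the length of the segment. This map is bilinear. To obtain $\mathbf 1_J$, match the segments meeting $J$, store their contents in the matched buckets, and switch on only the matching links. Since $2^j\le4k$, the number of bits is $3P+Bs=O(k2^{-j/3})$. ∎

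For a discrete distribution $\mu$, put $H(\mu)=\sum_x\mu(x)^{1/4}$. This quantity is multiplicative under products, does not increase under images, and is at most the size of the support.

**Lemma 4.** *There are an absolute integer $C_1\ge1$, reals $\varepsilon_1,\dots,\varepsilon_9$, and discrete distributions $\mu_k$ on $\mathbb R^k$ with $H(\mu_k)\le2^{C_1k}$, such that every $q\in\mathcal B_k$ can be written as $q=\sum_{i=1}^9\varepsilon_iY_i$ with random vectors $Y_i$, each distributed as $\mu_k$.*

*Proof.* We use the coupling of [15]. Let $\Pr(Z=j)=2^{-j-1}$ for $j\ge0$, and put $\xi_3=2^Z$. For the bit 0, put $\xi_1=\xi_2=2^Z$. For the bit 1, let $(\xi_1,\xi_2)$ be $(1,2^{Z+1})$ in an independent, uniformly random order. In both cases the bit equals $\xi_1+\xi_2-2\xi_3$, and each $\xi_i$ is distributed as $2^Z$.

Write $q=F(x,x')$ by Lemma 3, and split all $2K$ bits independently in this way. Bilinearity gives nine terms with fixed coefficients. Each term is $F$ evaluated at $2K$ independent copies of $2^Z$. Let $\mu_k$ be their common distribution. Since $\sum_{j\ge1}2^{-j/4}<6$, we have $H(\mu_k)\le6^{2K}$. ∎

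**Lemma 5.** *Let $R\ge\max(2^{24},H(\mu)^4)$ be an integer. There is a list of length $3R$ that, with probability at least $1-2R^{-1/4}$, contains $R$ independent samples from $\mu$, counted with multiplicity.*

*Proof.* Let $E=\{x:\mu(x)\ge R^{-2}\}$. Then

$$|E|\le R^{1/2}H(\mu)\le R^{3/4},\qquad\mu(E^c)\le R^{-3/2}H(\mu)\le R^{-5/4}.$$

List $\lceil2R\mu(x)+\log R\rceil$ copies of each $x\in E$. This takes at most $2R+R^{3/4}(1+\log R)\le3R$ entries, and we pad arbitrarily.

The number $S_x$ of samples equal to $x$ satisfies $\mathbb E2^{S_x}=(1+\mu(x))^R\le2^{2R\mu(x)}$. So, for $x\in E$, it exceeds the number of copies with probability at most $1/R$. The total failure probability is at most $|E|/R+R\mu(E^c)\le2R^{-1/4}$. ∎

### A.3 Packets

Put $\ell=2^{4C_1b+24}$. Let $c_1,\dots,c_{3\ell}\in\mathbb R^Q$ be the list given by Lemma 5 for $\ell$ samples from $\mu_b$. For an array $x\in\mathbb R^{U\times Q\times[\ell]}$, let $\bar x$ be the root mean square of all its entries, and let $\bar x(u,w)$ be the root mean square of $x(u,\cdot,w)$.

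**Lemma 6.** *Fix $h\in\mathbb R$. There is a randomized procedure which, given $x,\omega,\vartheta$, produces an array $\tilde x$ and writes the "packet"*

$$(u,r,t)\mapsto\sum_{w=1}^\ell\tilde x(u,r,w)\cos((\omega+wh)t+\vartheta)\tag{3}$$

*as a sum of instances, called regular or extra, with the following properties.*

*(a) $\tilde x(u,r,w)=\kappa_u\,(x(u,r,w)+\zeta(u,r,w))$. The entries of $\zeta$ are independent, have mean zero, vanish where $x$ does, and satisfy $|\zeta(u,r,w)|\le\bar x+\bar x(u,w)$. Moreover $\kappa_u\in\{0,1\}$ and $\Pr(\kappa_u=1\mid\zeta)=1/2$.*

*(b) There are $243\ell$ numbered regular instances. The template of each has a distribution that does not depend on $(x,\omega,\vartheta)$ and has $H\le2^{30C_1ab}$.*

*(c) For each $(i,k)\in[9]\times[3\ell]$ there is an event of probability at most $1/a$ on which one extra instance of $(c_k,\mathbf 1_u,0)$ is used for every $u\in U$. There are no other extra instances.*

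*Proof.* **Rounding.** If $x=0$, put $A(u,w)=1$ and $q(u,w)=0$. Otherwise put $A(u,w)=1+\lfloor\bar x(u,w)/\bar x\rfloor$, and form $q(u,w)\in\mathbb Z^Q$ by rounding each number $x(u,r,w)/(\bar xA(u,w))$ to its floor or ceiling, independently and without bias. Then $\|q(u,w)\|_1\le2b$, and Minkowski's inequality gives

$$\sum_{u,w}A(u,w)^2\le4a\ell.\tag{4}$$

The errors $\zeta(u,r,w)=\bar xA(u,w)q(u,w)[r]-x(u,r,w)$ have the properties stated in (a).

**Matching relation vectors.** Given $q$, apply Lemma 4 independently for each $(u,w)$ to get $q(u,w)=\sum_i\varepsilon_iY_i(u,w)$. For fixed $i$, the vectors $Y_i(u,w)$ are independent samples from $\mu_b$, whatever $q$ is.

For each $(u,i)$, consider the injections $\pi:[\ell]\to[3\ell]$ with $c_{\pi(w)}=Y_i(u,w)$ for all $w$. If there are any, choose one, $\pi_{u,i}$, uniformly and independently. Define $s_{i,k}[u]=w$ if $\pi_{u,i}$ exists and maps $w$ to $k$. If there is no such $w$, define $s_{i,k}[u]=0$.

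For fixed $(i,k)$, the entries of $s_{i,k}$ are independent, and their distribution does not depend on $(x,\omega,\vartheta)$. By symmetry among the samples, $\Pr(s_{i,k}[u]=w)\le1/\ell$ for each $w\in[\ell]$.

Given $q$, all nine injections for a tail $u$ exist with probability at least $1-18\ell^{-1/4}>1/2$, by Lemma 5. Using an additional coin, we can therefore define $\kappa_u\in\{0,1\}$ so that $\Pr(\kappa_u=1\mid q)=1/2$, and $\kappa_u=1$ only if all nine exist. This proves (a).

Put $A(u,0)=0$ and $g_{i,k}[u]=\kappa_uA(u,s_{i,k}[u])$. If $\kappa_u=1$, then for each $i$ and $w\in[\ell]$ exactly one $k$ has $s_{i,k}[u]=w$, and this $k$ has $c_k=Y_i(u,w)$. Hence (3) equals

$$\sum_{i=1}^9\sum_{k=1}^{3\ell}\bar x\,\varepsilon_i\,c_k[r]\,g_{i,k}[u]\cos\big((\omega+h\,s_{i,k}[u])t+\vartheta\big).\tag{5}$$

**Splitting tail vectors.** Fix $(i,k)$ and let $S=\sum_uA(u,s_{i,k}[u])$, so that $\|g_{i,k}\|_1\le S$. The terms of $S$ are independent, and by (4) their second moments sum to at most $4a$. Thus $\mathbb ES\le2a$ and $\operatorname{Var}S\le4a$. Chebyshev's inequality gives $\Pr(S>4a)\le1/a$.

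If $S>4a$, realize the $(i,k)$ term of (5) by one extra instance per tail, and put $g'=0$. Otherwise put $g'=g_{i,k}$. This proves (c).

In both cases $g'\in\mathcal B_a$. Apply Lemma 4 with fresh randomness to write $g'=\sum_{j=1}^9\varepsilon_jY'_j$. What remains of the $(i,k)$ term is a sum of nine regular instances, with templates $(c_k,Y'_j,h\,s_{i,k})$.

Conditionally on all earlier choices, $Y'_j$ has distribution $\mu_a$. It is therefore independent of $s_{i,k}$. So the template has a fixed distribution, with

$$H\le2^{C_1a}(\ell+1)^a\le2^{30C_1ab}.$$

There are $9\cdot3\ell\cdot9=243\ell$ regular instances, which proves (b). ∎

### A.4 Making All Signs Correct

For $z\in\mathbb R^{\mathcal T}$, let $\beta(z)$ be the unique number below $\min_tz_t$ such that $\sum_t(z_t-\beta(z))^{-4}=T$. In particular, $\beta(0)=-1$.

**Lemma 7.** *There is an absolute constant $C_2\ge1$ such that every $z$ has a probability vector $p$ and a vector $\rho\ge0$ with $\sum_t\rho_t\le C_2\sqrt T$, $\max_t\rho_t\le C_2T^{1/4}$, and*

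$$\beta(z+\Delta)-\beta(z)\ge\sum_tp_t\Delta_t-\|p\|\sum_t\rho_t\Delta_t^2\qquad\text{whenever }\|\Delta\|_\infty\le\tfrac14T^{-1/4}.$$

*Proof.* Put $\nu_t=1/(z_t-\beta(z))$, $p_t=\nu_t^5/\sum_{t'}\nu_{t'}^5$ and $\bar\nu=\sum_tp_t\nu_t$. From $\sum_t\nu_t^4=T$ we get $\nu_t\le T^{1/4}$ and $\bar\nu\le\|p\|\|\nu\|\le\|p\|\sqrt T$.

Let $\delta=\beta(z+\Delta)-\beta(z)$. Since $\beta$ is monotone and commutes with adding constants, $|\delta|\le\|\Delta\|_\infty$. So $\xi_t=\nu_t(\Delta_t-\delta)$ lies in $[-1/2,1/2]$, and

$$\sum_t\nu_t^4\big((1+\xi_t)^{-4}-1\big)=0.\tag{6}$$

Applying the mean value theorem to each term of (6) shows that $\delta$ is a weighted average of the $\Delta_t$, with weights at most $3^5p_t$. Hence $\delta^2\le243\sum_tp_t\Delta_t^2$. Inserting $(1+\xi)^{-4}\le1-4\xi+640\xi^2$ in (6) gives

$$\delta\ge\sum_tp_t\Delta_t-160\sum_tp_t\nu_t(\Delta_t-\delta)^2\ge\sum_tp_t\Delta_t-320\sum_tp_t(\nu_t+243\bar\nu)\Delta_t^2.$$

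Take $\rho_t=320p_t(\nu_t+243\bar\nu)/\|p\|$ and $C_2=320\cdot244$. ∎

*Proof of Lemma 2.* **Parameters.** Put

$$c_0=\frac1{2400C_1},\qquad G=\lceil\ell^2\log T\rceil,\qquad M=G\ell,$$

$$\eta_0=\frac1{40C_2},\qquad\eta=\frac{\eta_0}{\sqrt T},\qquad R=\Big\lceil\frac{32T}{\eta_0M}\Big\rceil.$$

Throughout, $T$ exceeds a sufficiently large absolute constant. Since $\ell^3\le2^{72}T^{1/200}$, we have

$$ab\le M\le T^{1/100},\qquad R\ge T^{0.99},\qquad MR=O(T).$$

Let $D(x)=\sum_{w=1}^\ell e^{\mathrm iwx}$. For $s\in\mathcal S$ and $h\sim\mathcal F$, the variable $|D(hs)|^2$ lies in $[0,\ell^2]$ and has mean $\ell$ by (1). By Hoeffding's inequality, the average of $G$ independent copies exceeds $2\ell$ with probability at most $\exp(-2G/\ell^2)<T^{-2}$. We can therefore fix $h_1,\dots,h_G$ such that

$$\sum_{j=1}^G|D(h_js)|^2\le2M\qquad(s\in\pm\mathcal S).\tag{7}$$

**The process.** Fix $y$. We start from $f=0$ and perform $R$ random rounds. Call a pair $(u,r)$ a *row*. At the start of a round, apply Lemma 7 to the margins $z_t=y(u,r,t)f(u,r,t)$ of each row. For that row, define

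$$\psi_t=y(u,r,t)\,p_t/\|p\|,\qquad X(\omega,\vartheta)=\sum_t\psi_t\cos(\omega t+\vartheta).$$

Note that $\|\psi\|=1$. Call the row *peaked* if $\sup|X|>\sqrt M$. The round makes two kinds of additions to $f$.

1. For each peaked row, choose $(\omega,\vartheta)$ with $X(\omega,\vartheta)>\sqrt M$, adding $\pi$ to the phase if necessary. Add $\eta\sqrt M\cos(\omega t+\vartheta)$ to that row. This is an instance of $(\mathbf 1_r,\mathbf 1_u,0)$.
2. Independently for each $j\in[G]$, draw $(\omega_j,\vartheta_j)$ as in (2). Let $x_j(u,r,w)$ be $0$ on peaked rows, and $X(\omega_j+wh_j,\vartheta_j)$ on each other row, using that row's $X$. Apply Lemma 6 to $h_j,x_j,\omega_j,\vartheta_j$, and add $\eta$ times the resulting packet.

**Progress in one round.** Condition on the previous rounds and fix a row, whose indices we suppress. Write $\eta W_t$ for its change at time $t$, and put

$$\Gamma=\sum_t\psi_tW_t-\eta\sum_t\rho_tW_t^2.$$

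All entries of $x_j$ have absolute value at most $\sqrt M$, so those of $\tilde x_j$ have absolute value at most $3\sqrt M$. Hence $|W_t|\le3M^{3/2}$. Lemma 7 therefore applies, and the row's value of $\beta$ increases by at least $\eta\|p\|\Gamma$.

For a peaked row the packets vanish, so $\Gamma\ge M-\eta_0C_2M\ge M/8$.

Suppose the row is not peaked. Write $W_t=\sum_jW_{j,t}$ as the sum of the independent contributions of the packets. By (2) and Lemma 6(a), $\mathbb EW_{j,t}=\ell\psi_t/4$.

By (2), every entry of $x_j$ has second moment at most $1/2$. So every rounding error has second moment at most 2. These errors are independent and centered given $(\omega_j,\vartheta_j)$, and $\kappa_u\le1$. Therefore

$$\mathbb EW_{j,t}^2\le2\ell+\mathbb EV_{j,t}^2,\qquad V_{j,t}=\sum_wx_j(w)\cos((\omega_j+wh_j)t+\vartheta_j).$$

Expanding the products of cosines gives

$$V_{j,t}=\tfrac12\operatorname{Re}\sum_{t'}\psi_{t'}\Big(e^{\mathrm i\omega_j(t'-t)}D(h_j(t'-t))+e^{\mathrm i\omega_j(t'+t)+2\mathrm i\vartheta_j}D(h_j(t'+t))\Big).$$

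By (1), the functions $e^{\mathrm i\omega_jt'}$ are orthonormal. Consequently,

$$\mathbb EV_{j,t}^2\le\tfrac12\sum_{t'}\psi_{t'}^2\big(|D(h_j(t'-t))|^2+|D(h_j(t'+t))|^2\big).$$

By (7) and $D(0)=\ell$, the sum over $j$ is at most $2M+M\ell\psi_t^2/2$. Independence of the packets now gives

$$\mathbb EW_t^2\le(\mathbb EW_t)^2+\sum_j\mathbb EW_{j,t}^2\le4M+M^2\psi_t^2.$$

It follows that

$$\mathbb E\Gamma\ge M/4-\eta_0C_2(4M+M^2T^{-1/4})\ge M/8.$$

Also, $\sum_t\psi_tW_t=\sum_{j,w}\tilde x_j(w)x_j(w)$. Hence $|\Gamma|\le3M^2+9M^3/40\le4M^3$.

**All margins become positive.** Put $\theta=T^{1/4}\eta\|p\|$. Since $T^{-1/2}\le\|p\|\le1$, we have $\eta_0T^{-3/4}\le\theta\le T^{-1/4}$. For a row that is not peaked, $|\theta\Gamma|\le1$ and

$$\mathbb Ee^{-\theta\Gamma}\le1-\theta M/8+16\theta^2M^6\le e^{-\theta M/16}\le\exp(-\eta_0MT^{-3/4}/16).$$

The last bound also holds for a peaked row. Iterating over the rounds, the final margins $z$ of a row satisfy

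$$\mathbb E\exp(-T^{1/4}\beta(z))\le\exp\big(T^{1/4}-R\eta_0MT^{-3/4}/16\big)\le\exp(-T^{1/4}).$$

By Markov's inequality, with probability at least $1-ab\exp(-T^{1/4})$ every row ends with $\min_tz_t>\beta(z)>0$.

**A list that does not depend on $y$.** Each round has $243M$ numbered regular instances. Fix one number. By Lemma 6(b), the conditional distribution of its template given the previous rounds is fixed and does not depend on $y$. Its templates over the $R$ rounds are thus independent samples from that distribution, which has $H^4\le2^{120C_1ab}\le T^{1/20}\le R$. Include the $3R$ templates supplied by Lemma 5. The probability that any of these lists is insufficient is at most $486MR^{-1/4}$.

For each $(j,i,k)\in[G]\times[9]\times[3\ell]$ and each $u\in U$, include $\lfloor3R/a\rfloor$ copies of $(c_k,\mathbf 1_u,0)$. By Lemma 6(c), the number $S$ of rounds in which $(j,i,k)$ needs extra instances satisfies $\mathbb E2^S\le(1+1/a)^R\le2^{2R/a}$. The probability that any of these supplies is insufficient is at most $27M2^{-R/a}$.

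Finally, include $R$ copies of $(\mathbf 1_r,\mathbf 1_u,0)$ for each row.

The whole list has at most $(729+81+1)MR=O(T)$ entries and does not depend on $y$. For every $y$, the total failure probability is at most

$$ab\exp(-T^{1/4})+486MR^{-1/4}+27M2^{-R/a}<1.$$

Choose a successful outcome, and give the unused templates amplitude zero. ∎

### A.5 The Lower Bound

We use the following result.

**Warren's theorem [7].** *Given $s\ge P$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables, the set on which none of them vanishes has at most $(4e\Delta s/P)^P$ connected components.*

**Theorem 1, part 2.** *If the timestamps are equally spaced, then $d^*(n,m,\mathcal T)\ge10^{-4}\Lambda$.*

*Proof.* After an affine change of time, $\mathcal T=\{0,\dots,T-1\}$. Suppose that DE-SimplE is fully expressive in dimension $d$.

**The second term of $\Lambda$.** Write each entity feature as $\operatorname{Re}(\zeta\xi^t)$ with $\zeta,\xi\in\mathbb C$. This is a polynomial of degree at most $T$ in four real variables.

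By positive scaling, we may assume that all relation entries lie in $(-1,1)$. Write each of them as $\chi(x)$, where $x$ is a new variable and $\chi$ is the Chebyshev polynomial of degree $T$. The zeros of $1-\chi^2$ divide $(-1,1)$ into $T$ intervals, and $\chi$ maps each of them onto $(-1,1)$.

There are now $P=8nd+2md$ variables. If $P>N/32$, then $d>N/(256(n+m))$. Otherwise, consider the $N$ scores together with the $2md$ polynomials $1-\chi(x)^2$. These are at most $2N$ polynomials, of degree at most $3T$.

Each world, together with a choice of one interval for each relation entry, gives a point at which none of these polynomials vanishes. Different worlds or interval choices give points in different components. By Warren's theorem,

$$2^NT^{2md}\le(24eTN/P)^P.$$

Taking logarithms and using $P\le N/32$,

$$N\le P\log\frac{24eN}P+8nd\log T\le\frac N{32}\log(768e)+8nd\log T\le\frac N2+8nd\log T.$$

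In both cases,

$$d\ge\frac N{256(m+n\log2T)}.\tag{8}$$

**The first term of $\Lambda$.** Put $K=8d$. If $K>T$, then $d>T/8$, so assume $K\le T$. Fix $(v,r,u)$, and let $f(t)=\phi(v,r,u,t)$ for all integers $t\ge0$.

The function $f$ is a sum of $2d$ products of two waves. It is therefore a linear combination of $K$ exponentials $\lambda^t$, whose bases form a multiset closed under conjugation. These bases are the roots of a real monic polynomial of degree $K$. Reducing $x^s$ modulo this polynomial gives reals $c_{s,0},\dots,c_{s,K-1}$ with

$$f(s+t)=\sum_{i<K}c_{s,i}f(t+i)\qquad(t\ge0).$$

Let $B=\lceil\sqrt{TK}\rceil$, and write each timestamp as $s+t$ with $B\mid s$ and $0\le t<B$. Then $f(0),\dots,f(T-1)$ are fixed quadratic polynomials in the values $f(0),\dots,f(B+K-2)$ and in $K\lceil T/B\rceil$ coefficients $c_{s,i}$. The number of these variables is

$$P'\le2\sqrt{TK}+2K\le4\sqrt{TK}.$$

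All $2^T$ sign sequences must occur. If $P'\le T/8$, Warren's theorem gives $2^T\le(8eT/P')^{P'}\le(64e)^{T/8}<2^T$, a contradiction. So $4\sqrt{8dT}>T/8$, that is, $d>T/8192$.

Together with (8), this gives $\Lambda\le(8192+256)d\le10^4d$. ∎

### A.6 The Propositions

*Proof of Proposition 1.* If a fully expressive polynomial model has $P\le N$ parameters, Warren's theorem gives $1\le(P/N)\log(4e\Delta N/P)$. The right side tends to zero with $P/N$, so $P\ge c_\Delta N$. A wave of fixed frequency $\omega$ is linear in its coefficients on $\cos\omega t$ and $\sin\omega t$. Hence DE-SimplE with fixed frequencies is a polynomial model of degree 3.

With free frequencies, DE-SimplE has $(6n+2m)d$ parameters. Under the stated conditions, $6n+2m\le8n$ and $\Lambda\le2nmT/\log2T$. Theorem 1 gives the claim. ∎

*Proof of Proposition 2.* Treat the value of each entity feature at each timestamp as a free variable. The scores are cubic polynomials in $2d(nT+m)$ variables, so Proposition 1 gives the lower bound.

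If the timestamps are linearly independent over $\mathbb Q$, Kronecker's theorem says that $\{(\omega t\bmod2\pi)_{t\in\mathcal T}:\omega\in\mathbb R\}$ is dense in the $T$-dimensional torus. A single wave then realizes any sign sequence. One coordinate per relation and tail suffices, as in Lemma 1, so $d^*\le nm$. Combining this with Lemma 1 gives $d^*\le\min(nm,n^2T)\le2N/(m+nT)$. ∎

*Proof of Proposition 3.* Label the eight dates by $(s_1,s_2,s_3)\in\{\pm1\}^3$. Every feature is an affine function of these labels. For a fixed triple $(v,r,u)$, the score is therefore a polynomial of degree at most 2 in them, so $\sum_ss_1s_2s_3\,\phi(v,r,u,s)=0$. The score cannot have the strict sign $s_1s_2s_3$ at all eight dates. ∎
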